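# THE LAW OF SIMULATED ANNEALING AT ALL TIMES AND FOR ALL COOLING SCHEDULES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We determine the law of a generalised simulated annealing algorithm up to constants, at every time, from every starting point and for every non-decreasing sequence of inverse temperatures. The constants depend neither on the energy landscape nor on the schedule. From the least favourable starting point the law is given by a triangular recursion, and the probability of failure is that of independent two-level systems, one for each cycle. At constant temperature we deduce a large deviation principle on all non-critical exponential time scales, periodic behaviour included. We also find the exponential order of the distance from each eigenvalue to the unit circle.

**LA LOI DU RECUIT SIMULÉ À TOUT INSTANT ET POUR TOUT SCHÉMA DE REFROIDISSEMENT :** Nous déterminons la loi du recuit généralisé à des constantes près, indépendantes du paysage d'énergie et du schéma. À température constante, nous obtenons les grandes déviations à toutes les échelles exponentielles non critiques, ainsi que l'ordre de la distance de chaque valeur propre au cercle unité.

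## INTRODUCTION

The theory presented in Catoni's notes [4] starts from formulas with positive terms only, which give the order of magnitude of invariant measures, exit points and mean exit times. It has no such formula for the quantity that matters most in an algorithm, the law at a given time. Here we provide one.

The following case is typical. Take a Metropolis annealing algorithm whose proposal matrix $q$ has a positive diagonal, and any schedule $\beta_0\le\beta_1\le\cdots$. To each cycle $C$, of depth $H(C)$ and energy $\tilde U(C)$ above the minimum, attach the sequence defined by $f^a_C(0)=1$ and
$$f^a_C(n+1)=e^{-a\lambda}f^a_C(n)+(1-e^{-a\lambda})\,e^{-\beta_n\tilde U(C)},\qquad \lambda=e^{-\beta_nH(C)}.\tag{1}$$
Then at every time $t$
$$c\max_{\tilde U(C)>0}f_C^{1/c}(t)\ \le\ \max_xP(\tilde U(X_t)>0\mid X_0=x)\ \le\ c^{-1}\max_{\tilde U(C)>0}f_C^{c}(t),\tag{2}$$
where $c>0$ depends on $q$ only. We obtain similar bounds for each state and each starting point, without reversibility.

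The closest earlier works are the convergence criteria of Hajek [11] and Tsitsiklis [18], and the estimates of Catoni [2, 3], Trouvé [17] and Miclo [14] for exits from cycles under a varying temperature. These estimates gave the optimal exponent of convergence, and were refined for piecewise constant schedules in [6]. Asymptotics of the law under slow regular schedules are in [5, 13]. These works fix the landscape, and we know of no matching bounds on the law that hold for all schedules. The picture of independent two-level systems is a heuristic of Huse and Fisher [12]. At constant temperature, limiting distributions are described in [1, 8, 9], and the eigenvalues near one in [19].

Our proofs use the classical elimination of states [10], which is applied to perturbed chains in [1], together with the decomposition of paths that underlies the algorithms of Kleene and of Floyd and Warshall. The main new step is proposition 3.1. Its part $(S_k)$ is a uniform version of a tail bound known from the works above. Our constants grow very fast with the number of states, and we have not tried to optimise this dependence.

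## 1. Rare transitions under an arbitrary schedule

**1.1. Hypotheses.** We are given

- a set $E$ with $N\ge2$ elements,
- a rate function $V:E\times E\to[0,+\infty]$ with a zero in each row,
- a schedule $0\le\beta_0\le\beta_1\le\cdots$ of real numbers, and a number $K\ge2$.

We put $e^{-\beta\cdot\infty}=0$ for all $\beta\ge0$. The cost of a path is the sum of $V$ over its steps.

**Definition 1.1.** A Markov chain with transitions $p_n(x,y)=P(X_{n+1}=y\mid X_n=x)$ is *admissible* if
$$K^{-1}e^{-\beta_{n+1}V(x,y)}\le p_n(x,y)\le Ke^{-\beta_nV(x,y)},\qquad x,y\in E,\ n\ge0.$$

This is weaker than the usual hypothesis, in which $\beta_n$ appears on both sides. The Metropolis algorithm of the introduction is admissible with $V(x,x)=0$ and with $K$ depending on $q$ only.

A *constant* will always mean a number in $[K^{-b},K^b]$, where $b$ depends on $N$ only. We write $f\lesssim g$ when $f\le g$ up to a constant factor. The polynomial dependence on $K$ will let us treat the weak assumption of [4], for which $K=e^{o(\beta)}$.

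**1.2. Periodic behaviour.** Call $x$ *sticky* if $V(x,x)=0$, and consider the condition

**(A)** every state is joined to a sticky state by a path of cost zero.

Let $V^{(d)}(x,y)$ be the least cost of a path of $d$ steps from $x$ to $y$.

**Proposition 1.1.** *Let $d=N!$. Then $V^{(d)}$ satisfies (A). If $X$ is admissible, so is $(X_{s+jd})_{j\ge0}$, with parameters $V^{(d)}$, $(\beta_{s+jd})_j$ and $(NK)^d$.*

*Proof:* Choose a map $\varphi$ with $V(x,\varphi(x))=0$. The point $\varphi^d(x)$ is fixed by $\varphi^d$, which gives (A). The upper bound on the transitions follows by summing over at most $N^d$ paths, and the lower bound by keeping the cheapest one. □

Thus the general case reduces to (A), followed by fewer than $d$ explicit steps. We assume (A) from section 2 until corollary 5.2.

**1.3. Elimination of the states.** We remove the states one by one, each time taking the one that is easiest to leave.

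**Definition 1.2.** Let $E_N=E$ and $V_N=V$. For $k=N,\dots,1$ put
$$h_k=\min\{V_k(x,y):x,y\in E_k,\ x\ne y\},$$
and let $z_k$ be a state $x$ attaining this minimum. For $k=1$ this means $h_1=+\infty$ and $E_1=\{z_1\}$. Put $E_{k-1}=E_k\setminus\{z_k\}$. When at least one of $x,y$ belongs to $E_{k-1}$, put
$$V_{k-1}(x,y)=\min\{V_k(x,y),\ V_k(x,z_k)+V_k(z_k,y)-h_k\},$$
the second term being omitted if $h_k=+\infty$.

This takes $O(N^3)$ operations. The *clock* of $z_k$ is defined by
$$\lambda_k(n)=e^{-\beta_nh_k},\qquad \Lambda_k(s,t)=\sum_{s\le n<t}\lambda_k(n).$$

**Lemma 1.1.** *We have $V_k\ge0$ and $h_1\ge\dots\ge h_N$, so that $\Lambda_k\le\Lambda_{k+1}$. If $V$ is irreducible, $h_2<+\infty$. Under (A), the choices can be made so that the set of sticky states is $E_\ell$ for some $\ell$, and $h_k=0$ for $k>\ell$.*

*Proof:* We have $V_k(x,z_k)\ge h_k$ if $x\in E_{k-1}$, and $V_k(z_k,y)\ge h_k$ if $y\in E_{k-1}$. The first assertion follows by induction.

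Splitting paths at the removed state shows, again by induction, that $V_k(x,y)$ is at most the cost of any self-avoiding path from $x$ to $y$ whose interior avoids $E_k$. This gives the second assertion.

Suppose that $E_k$ contains all the sticky states and another state $x$. Follow a self-avoiding path of cost zero from $x$ to a sticky state, until it meets $E_k$ again at some $y$. Then $V_k(x,y)=0$, so we may take $z_k=x$. □

Under (A) we always make such choices.

**1.4. Taboo kernels.** Let
$$W_k(x,y;s,t)=P(X_t=y,\ X_n\notin E_k\text{ for }s<n<t\mid X_s=x),\quad s<t,$$
$$u_k(s,t)=P(X_t=z_k,\ X_n\notin E_{k-1}\text{ for }s\le n\le t\mid X_s=z_k),\quad s\le t,$$
and $W_k(x,y;s,s)=0$. Write $(F*G)(s,t)=\sum_{s\le n\le t}F(s,n)G(n,t)$. Cutting a path at its first and last interior visits to $z_k$ gives
$$W_{k-1}(x,y)=W_k(x,y)+W_k(x,z_k)*u_k*W_k(z_k,y).\tag{3}$$
The kernel $W_N$ consists of a single step, and $W_0$ is the transition probability that we want to estimate.

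## 2. The law of the algorithm

**2.1. Given starting point.** For $a>0$ let $M^a_\ell=W_\ell$ and
$$M^a_{k-1}(x,y)=M^a_k(x,y)+M^a_k(x,z_k)*e^{-a\Lambda_k}*M^a_k(z_k,y),\qquad k\le\ell.$$

**Theorem 2.1.** *There is a constant $c$ such that, for every admissible chain, all $x,y\in E$ and all $s<t$,*
$$c\,M_0^{1/c}(x,y;s,t)\le P(X_t=y\mid X_s=x)\le c^{-1}M_0^{c}(x,y;s,t).$$

When all the states are sticky, $M_0^a(x,y;s,t)$ equals
$$\sum_{w}\ \sum_{s=n_1<\dots<n_q=t-1}\ \prod_{i=1}^qp_{n_i}(w_{i-1},w_i)\prod_{i=1}^{q-1}e^{-a\Lambda_{w_i}(n_i+1,n_{i+1})},$$
where $\Lambda_{z_k}=\Lambda_k$. Here $w=(w_0=x,\dots,w_q=y)$ ranges over the words in which any two equal interior letters are separated by a letter of smaller index. In particular $q\le2^N$: a bounded number of jumps accounts for the law, however long the run. In general the passages through the non-sticky states are kept in $W_\ell$. Their durations have exponential tails, uniformly in the temperature.

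**2.2. Least favourable starting point.** For $k\le\ell$ define $m_k=m_k^a$ by $m_k(0)=1$ and
$$m_k(n+1)=e^{-a\lambda_k(n)}m_k(n)+(1-e^{-a\lambda_k(n)})\,g_k(n),\tag{4}$$
$$g_k(n)=\max_{j<k}\ m_j(n)\,e^{-\beta_n(V_k(z_j,z_k)-h_k)}.$$
If $h_k=+\infty$, this means $m_k\equiv1$. Thus each state relaxes, at the speed of its own clock, towards equilibrium with the states of smaller index.

**Theorem 2.2.** *There is a constant $c$ such that, for every admissible chain, all $k\le\ell$ and all $t\ge0$,*
$$c\,m_k^{1/c}(t)\le\max_xP(X_t=z_k\mid X_0=x)\le c^{-1}m_k^c(t).$$

Cycles, their depths $H(C)$ and the virtual energy $\tilde U$ are those of [4, section 4].

**Theorem 2.3.** *Assume that $V$ is irreducible and that all the states are sticky. There is a constant $c$ such that (2) holds for every admissible chain and every $t$.*

**Corollary 2.1.** *There is a constant $c$ with the following property. Let $X$ be admissible for $(\beta_n)$, and let $X'$ be admissible, with the same $V$ and $K$, for $(\beta_{\lfloor n/R\rfloor})$, where $R\ge1/c$ is an integer. Then for every sticky $y$ and every $t$*
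$$\max_xP(X'_{Rt}=y\mid X'_0=x)\le c^{-1}\max_xP(X_t=y\mid X_0=x).$$

*Remarks:*

- By (1) and (2), if $\beta_n\to\infty$, the probability of failure tends to zero from every starting point if and only if $\sum_ne^{-\beta_nH(C)}=\infty$ whenever $\tilde U(C)>0$. This is the classical criterion of [11].
- Let $H(C)>0$ and $t\ge1$. While $\beta_n\le(\log t)/H(C)$, the sequence $f_C^a$ stays above $t^{-\tilde U(C)/H(C)}$. Each later step multiplies it by at least $e^{-a/t}$. This recovers the bound of [3, 17] on the best possible exponent.
- Backward induction shows that the extreme values of the probability of an event concerning $X_t$, among all processes whose conditional transitions satisfy definition 1.1, are attained by Markov chains. Theorems 2.2, 2.3 and 5.1 therefore hold without the Markov property.

## 3. Estimates for the taboo kernels

**3.1. Counting time with the clocks.** Put $\lambda_{N+1}=1$. Since $\lambda_k\le1$, comparison with an integral gives, for any constant $c\le1$,
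$$\sum_{n\ge s}\lambda_k(n)e^{-c\Lambda_k(s,n)}\lesssim1,\qquad\sum_{n<t}\lambda_k(n)e^{-c\Lambda_k(n,t)}\lesssim1.\tag{5}$$

For $0<\epsilon\le1$, let $\nu_k^\epsilon(s,t)$ be the largest $q$ for which there are $s\le t_0<\dots<t_q\le t$ with $\Lambda_k(t_{i-1},t_i)\ge\epsilon$ for all $i$. We will use three elementary facts.

- This number increases with the interval and with $k$, and decreases with $\epsilon$. It changes by at most one when an endpoint moves by one step.
- If $\nu(s,t)\ge r+r'$ and $m$ is the first time with $\nu(s,m)=r$, then $\nu(m,t)\ge r'$. The symmetric statement holds from the right.
- Cutting greedily, $[s,t]$ splits into at most $\nu$ single steps and at most $\nu+1$ intervals on which $\Lambda_k<\epsilon$. Moreover $\Lambda_k/2-1\le\nu_k^\epsilon\le\Lambda_k/\epsilon$.

**3.2. The main induction.**

**Proposition 3.1.** *There are integers $r,b\ge1$, depending on $N$ only, and constants $c,\delta\le1/K$, such that the following hold for $1\le k\le N$, $s\le t$ and $0<\epsilon\le1/K$.*

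*$(U_k)$ If $y\in E_k$, then $\displaystyle\sum_{n>s}W_k(x,y;s,n)\,e^{c\Lambda_{k+1}(s,n)}\lesssim e^{-\beta_sV_k(x,y)}$.*

*$(L_k)$ If $x\in E_k$ and $\nu^\epsilon_{k+1}(s,t)\ge r$, then $\displaystyle\sum_{s\le n<t}W_k(x,y;n,t)\ge\epsilon^be^{-\beta_tV_k(x,y)}$.*

*$(R_k)$ If $k\le\ell$, then $u_k(s,t)\ge\delta^{1+\nu_k^\delta(s,t)}$.*

*$(F_k)$ If $\nu_k^\epsilon(s,t)\ge r$, then, whatever $X_s$, the chain visits $E_{k-1}$ during $[s,t]$ with probability at least $\epsilon^b$.*

*$(S_k)$ Whatever $X_s$, the probability of avoiding $E_{k-1}$ during $[s,t]$ is $\lesssim e^{-c\Lambda_k(s,t)}$.*

The upper bound $(U_k)$ fixes the time of departure and the lower bound $(L_k)$ fixes the time of arrival. With this arrangement cooling helps in both, and no regularity of the schedule is needed.

*Proof:* Each statement remains true when $r,b$ increase and $c,\delta$ decrease, so these numbers may change at each step.

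Statements $(U_N)$ and $(L_N)$ follow from definition 1.1, and $(F_{N+1})$ is trivial because $E_N=E$. Assume $(U_j)$, $(L_j)$ and $(F_{j+1})$ for all $j\ge k$, and write $z=z_k$. We prove $(R_k)$, $(F_k)$, $(S_k)$ and, if $k\ge2$, $(U_{k-1})$ and $(L_{k-1})$.

*Proof of $(R_k)$.* We show for $j=N+1,N,\dots,k$ that, with some constant $\delta_j\le1/K$,
$$u_k(s,t)\ge\delta_j^{\,1+\nu_j^{\delta_j}(s,t)}\quad\text{for all }s\le t.\tag{6}$$
We have $u_k(s,t)\ge u_k(s,n)u_k(n,t)$, and $u_k(n,n+1)\ge1/K$ because $z$ is sticky. This proves (6) for $j=N+1$.

Assume (6) for $j+1$, and write $\delta=\delta_{j+1}$. Start from $z$ at time $s$, and let $B$ be the event that $E_j\setminus\{z\}$ is visited during $[s,t]$. Decompose $B$ at the last visit to $z$ before the first visit to this set. Since $V_j(z,y)\ge h_j$ for $y\in E_j\setminus\{z\}$, statement $(U_j)$ gives $P(B)\lesssim\Lambda_j(s,t)$. Choose a constant $\delta'\le1$ such that $P(B)\le\delta^b/2$ whenever $\Lambda_j(s,t)<\delta'$.

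Suppose that $\Lambda_j(s,t)<\delta'$. If $\nu_{j+1}^\delta(s,t)\le r$, then $u_k(s,t)\ge\delta^{r+1}$. Otherwise choose $m\ge s$ with $\nu_{j+1}^\delta(m,t)=r$, and let $\sigma$ be the first time from $m$ on at which the chain is in $E_j$. By $(F_{j+1})$, we have $P(\sigma\le t)\ge\delta^b$. Hence, with probability at least $\delta^b/2$, we have $\sigma\le t$ and the chain avoids $E_j\setminus\{z\}$ up to time $\sigma$.

On this event $X_\sigma=z$, the set $E_{k-1}$ has not been visited, and $u_k(\sigma,t)\ge\delta^{r+1}$. By the Markov property at $\sigma$, in both cases
$$u_k(s,t)\ge\delta'':=\delta^{b+r+1}/2.$$
Cutting an arbitrary interval greedily for the clock $\Lambda_j$, we obtain (6) with $\delta_j=\min(\delta',\delta''/K)$.

From now on $\delta$ is the constant of $(R_k)$ when $z$ is sticky. Replacing $\epsilon$ by a fixed power of itself, we may assume that $\epsilon\le\delta$. Then, for sticky $z$,
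$$u_k(m,n)\ge\epsilon^{r+2}\quad\text{whenever }\nu_k^\epsilon(m,n)\le r+1.\tag{7}$$
In the rest of the proof $\nu=\nu_k^\epsilon$.

*Proof of $(F_k)$.* If $z$ is not sticky, then $E_\ell\subset E_{k-1}$, and by (A) this set is reached within $N$ steps with probability at least $K^{-N}$. If $h_k=+\infty$, then $\nu=0$ and there is nothing to prove.

In the remaining case let $\nu(s,t)\ge2r+1$. By $(F_{k+1})$, with probability at least $\epsilon^b$ the chain first reaches $E_k$ at a time $s'$ with $\nu(s',t)\ge r+1$. We need only consider the case $X_{s'}=z$.

Let $t_1$ and $t_2$ be the first times with $\nu(s',t_1)=r$ and $\nu(s',t_2)=r+1$, so that $\Lambda_k(t_1,t_2)\ge\epsilon$. Choose $y\in E_{k-1}$ with $V_k(z,y)=h_k$. By (7) and $(L_k)$, the probability of reaching $E_{k-1}$ by time $t$ is at least
$$\sum_{t_1\le m<t_2}\ \sum_{s'\le n<m}u_k(s',n)W_k(z,y;n,m)\ge\epsilon^{r+2+b}\sum_{t_1\le m<t_2}\lambda_k(m)\ge\epsilon^{r+b+3}.$$

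*Proof of $(S_k)$.* Apply $(F_k)$ with $\epsilon=1/K$ on successive intervals. At least $\Lambda_k(s,t)/(2r)-2$ of them fit in $[s,t]$.

*Proof of $(U_{k-1})$.* Let $y\in E_{k-1}$. We sum (3) with the weight $e^{c\Lambda_k/2}$, which is multiplicative over consecutive intervals and at most $e^{c\Lambda_{k+1}}$. The first term is bounded by $(U_k)$. The second vanishes if $h_k=+\infty$. Otherwise, since $V_k(z,y)\ge h_k$, for $n\ge s$ we have
$$e^{-\beta_nV_k(z,y)}\le\lambda_k(n)\,e^{-\beta_s(V_k(z,y)-h_k)}.$$
By $(U_k)$ and $(S_k)$, the weighted sum of the second term is therefore
$$\lesssim e^{-\beta_s(V_k(z,y)-h_k)}\sum_{m>s}W_k(x,z;s,m)e^{c\Lambda_{k+1}(s,m)}\sum_{n\ge m}\lambda_k(n)e^{-c\Lambda_k(m,n)/2}.$$
We conclude by (5) and $(U_k)$.

*Proof of $(L_{k-1})$.* Let $x\in E_{k-1}$ and $\nu(s,t)\ge2r+1$. If $V_{k-1}(x,y)=V_k(x,y)$, use $(L_k)$. Otherwise $h_k$ is finite and we use the second term of (3).

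Let $t_2$ and $t_1$ be the last times with $\nu(t_2,t)=r$ and $\nu(t_1,t)=r+1$. Then $\nu(s,t_1)\ge r$ and $\Lambda_k(t_1,t_2)\ge\epsilon$. For $t_1\le m\le t$, statement $(L_k)$ and the inequality $V_k(x,z)\ge h_k$ give
$$\phi(m):=\sum_{s\le n<m}W_k(x,z;n,m)\ge\epsilon^b\lambda_k(m)\,e^{-\beta_t(V_k(x,z)-h_k)}.$$
The quantity to be bounded below is
$$\sum_{s<m\le m'<t}\phi(m)\,u_k(m,m')\,W_k(z,y;m',t).$$
If $z$ is sticky, keep the terms with $t_1\le m<t_2\le m'$. By (7) and $(L_k)$, their sum is at least $\epsilon^{2b+r+3}e^{-\beta_tV_{k-1}(x,y)}$. If $z$ is not sticky, then $\lambda_k=1$, and the terms with $m=m'\ge t_2$ give at least $\epsilon^{2b}e^{-\beta_tV_{k-1}(x,y)}$. □

Since $\nu_k^\delta\le\Lambda_k/\delta$, statements $(R_k)$ and $(S_k)$ give a constant $c$ such that
$$c\,e^{-\Lambda_k(s,t)/c}\le u_k(s,t)\le c^{-1}e^{-c\Lambda_k(s,t)},\qquad k\le\ell.\tag{8}$$

## 4. Proofs of the results of section 2

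*Proof of theorem 2.1:* Substitute (8) in (3), for $k=\ell,\dots,1$. □

**4.1. The triangular recursion.** Consider a recursion of the form (4) whose target $g$ is non-increasing with values in $[0,1]$. By induction on time, its solution is non-increasing and at least $g$. It also decreases when the rates increase or when $g$ decreases. By induction on $k$, it follows that $m_k^a(n)$ is non-increasing in both $n$ and $a$. Explicitly,
$$m_k(t)=e^{-a\Lambda_k(0,t)}+\sum_{n<t}(1-e^{-a\lambda_k(n)})\,g_k(n)\,e^{-a\Lambda_k(n+1,t)}.\tag{9}$$
When $a$ is a constant, $1-e^{-a\lambda_k}$ and $\lambda_k$ are within a constant factor of each other.

*Proof of theorem 2.2:* It is enough to estimate $o_k(t)=\sum_xP(X_t=z_k\mid X_0=x)$. We use induction on $k$. If $h_k=+\infty$, the result follows from (8).

For the upper bound, decompose at the last visit to $E_{k-1}$, if there is one. By $(S_k)$ and $(U_k)$,
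$$\begin{aligned}o_k(t)&\lesssim e^{-c\Lambda_k(0,t)}+\sum_{j<k}\sum_{n<t}o_j(n)\,\big(W_k(z_j,z_k)*u_k\big)(n,t)\\&\lesssim e^{-c\Lambda_k(0,t)}+\sum_{j<k}\sum_{n<t}o_j(n)\,e^{-\beta_nV_k(z_j,z_k)}e^{-c\Lambda_k(n,t)}.\end{aligned}$$
With (9), this gives $o_k\lesssim m_k^c$.

For the lower bound take $a=1/c$, with $c$ as in (8). Let $n_0$ be the first time with $\nu_k^\delta(0,n_0)=r$, or $n_0=t$ if there is no such time before $t$. Since $m_k(n_0)\le1$,
$$m_k(t)\lesssim e^{-a\Lambda_k(n_0,t)}+\sum_{n_0\le n<t}\lambda_k(n)g_k(n)e^{-a\Lambda_k(n+1,t)}.\tag{10}$$
By $(R_k)$ and (8), the first term is $\lesssim u_k(0,n_0)u_k(n_0,t)\le o_k(t)$.

The decomposition at the last visit to $E_{k-1}$ also gives
$$o_k(t)\ge\sum_{n_0\le n<t}\Big[\sum_{j<k}\sum_{s<n}o_j(s)W_k(z_j,z_k;s,n)\Big]u_k(n,t).$$
Here $o_j(s)\gtrsim m_j(s)\ge m_j(n)$, so by $(L_k)$ the bracket is $\gtrsim\lambda_k(n)g_k(n)$. Finally
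$$u_k(n,t)\ge K^{-1}u_k(n+1,t)\gtrsim e^{-a\Lambda_k(n+1,t)}.$$
Thus $o_k(t)$ also dominates the second term of (10). □

*Proof of corollary 2.1:* Let $m'$ be the solution of (4) for the slower schedule, with parameter $a$. Its targets are non-increasing, so induction on $n$ gives $m'_k(Rn)\le m_k^{aR}(n)$. Take for $a$ the constant of theorem 2.2. When $R\ge a^{-2}$ we have $m_k^{aR}\le m_k^{1/a}$, and it remains to apply that theorem to both chains. □

**4.2. From states to cycles.** We recall a fact about homogeneous chains with an irreducible rate function. The *elevation* of a path $(x_i)$ is $\max_i[\tilde U(x_{i-1})+V(x_{i-1},x_i)]$, and $H(x,y)$ is the least elevation of a path from $x$ to $y$.

Let $z\in D\subsetneq E$, and let $C$ be the largest cycle with $z\in C\subset D$. Let $G_D(z)$ be the mean number of visits to $z$ before leaving $D$, starting from $z$. Then
$$\lim_{\beta\to\infty}\beta^{-1}\log G_D(z)=\tilde U(C)+H(C)-\tilde U(z)=\min_{y\notin D}H(z,y)-\tilde U(z).\tag{11}$$
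See [4], lemma 3.1, proposition 4.9 and the proofs of propositions 4.11 and 4.15.

*Proof of theorem 2.3:* We first identify the parameters. Apply the preceding results to the homogeneous chain obtained by normalising the rows of $e^{-\beta V}$, for which $K=N$. Letting $t$ and then $\beta$ tend to infinity in theorem 2.2, we get
$$\tilde U(z_1)=0,\qquad\tilde U(z_k)=\min_{j<k}\big[\tilde U(z_j)+V_k(z_j,z_k)-h_k\big].\tag{12}$$

For $k\ge2$, let $C_k$ be the largest cycle containing $z_k$ in $D=E\setminus E_{k-1}$. By $(S_k)$, we have $H(C_k)\le h_k$. By $(R_k)$, the limit (11) for $z=z_k$ is at least $h_k$. Therefore
$$H(C_k)=h_k,\qquad\tilde U(C_k)=\tilde U(z_k).$$
Conversely, let $C$ be a cycle with $\tilde U(C)>0$, and let $z_k$ be its element of smallest index. Then $k\ge2$ and $C\subset C_k$. Hence $\tilde U(C)=\tilde U(C_k)$ and $H(C)\le H(C_k)$, so that $f_C^a\le f_{C_k}^a$.

It remains to compare $m_k$ with $f_k:=f_{C_k}$ for the indices with $\tilde U(z_k)>0$. By (12) and induction, $m_k(n)\ge g_k(n)\ge e^{-\beta_n\tilde U(z_k)}$. Thus $m_k^a\ge f_k^a$, which proves the lower bound.

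For the upper bound let $a\le1$ be a constant, and let $F_k=\max\{f_j^{a/2}:j\le k,\ \tilde U(z_j)>0\}$, with $\max\emptyset=0$. We show by induction that $m_k^a\lesssim F_k$ when $\tilde U(z_k)>0$. Separating the indices $j$ with $\tilde U(z_j)=0$ from the others, and using (12), we have
$$g_k(n)\lesssim e^{-\beta_n\tilde U(z_k)}+F_{k-1}(n).$$
By (1) and the inequality $\Lambda_j\le\Lambda_k$, we also have $F_{k-1}(n)\le e^{a\Lambda_k(n,t)/2}F_{k-1}(t)$. Inserting these bounds in (9) and using (5), we obtain
$$m_k^a(t)\lesssim f_k^a(t)+F_{k-1}(t)\lesssim F_k(t).\qquad\square$$

## 5. Constant temperature

**5.1. A decomposition with $N$ positive terms.** For $\gamma\ge0$ and all $x,y\in E$, put $V_N^\gamma=V$ and
$$V^\gamma_{k-1}(x,y)=\min\{V_k^\gamma(x,y),\ V_k^\gamma(x,z_k)+V_k^\gamma(z_k,y)-\min(h_k,\gamma)\},$$
$$I_k^\gamma(x,y)=V_k^\gamma(x,z_k)+V_k^\gamma(z_k,y).$$

**Theorem 5.1.** *Let $\beta_n\equiv\beta>0$; the matrices $p_n$ may still depend on $n$. There is a constant $c$ such that, for all $x,y\in E$ and $n\ge3^N$, with $\gamma=\beta^{-1}\log n$ and $\lambda_k=e^{-\beta h_k}$,*
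$$c\sum_{k\le\ell}e^{-\beta I_k^\gamma(x,y)}e^{-n\lambda_k/c}\ \le\ P(X_n=y\mid X_0=x)\ \le\ c^{-1}\sum_{k\le N}e^{-\beta I_k^\gamma(x,y)}e^{-cn\lambda_k}.$$

*Proof:* By (3), the probability is $\sum_kT_k$, where
$$T_k=\big(W_k(x,z_k)*u_k*W_k(z_k,y)\big)(0,n).$$
Let $\overline W_k(x,y;t)$ and $\underline W_k(x,y;t)$ be the supremum and the infimum of $W_k(x,y;s,s+t)$ over $s$. Define $\overline u_k$ and $\underline u_k$ in the same way. From $(S_k)$ and $(R_k)$,
$$\sum_{t\le n}\overline u_k(t)e^{c\lambda_kt/2}\ \lesssim\ \min(n,1/\lambda_k)\ \lesssim\sum_{t\le n/3^k}\underline u_k(t).$$
For $k>\ell$ the second inequality comes from the term $t=0$. As $\min(n,1/\lambda_k)=e^{\beta\min(h_k,\gamma)}$, downward induction in (3) gives
$$\sum_{t\le n}\overline W_k(x,y;t)e^{c\lambda_kt/2}\ \lesssim\ e^{-\beta V_k^\gamma(x,y)}\ \lesssim\sum_{t\le n/3^k}\underline W_k(x,y;t).$$
In $T_k$, sum over the durations of the first and last factors, and bound the middle factor by $(S_k)$ or by (8). □

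**5.2. Stability.** Invariant measures and exit distributions are known to be stable under multiplicative perturbations of the transitions [15, 16]. The same is true of the law at a given time, after a linear change of time.

**Corollary 5.1.** *Let $p,q_1,q_2,\dots$ be Markov matrices with $p(x,x)\ge1/K$ for all $x$, and $K^{-1}p\le q_i\le Kp$. There is a constant $c$ such that, entry by entry,*
$$q_1\cdots q_n\le c^{-1}(n/m)^{2^N}p^m,\qquad p^n\le c^{-1}(n/m)^{2^N}q_1\cdots q_m$$
*whenever $3^N\le m\le cn$.*

*Proof:* Take $\beta=1$, $V(x,x)=0$ and $V=-\log p$ off the diagonal. Both chains are admissible with $K^2$ in place of $K$. The function $\gamma\mapsto I_k^\gamma$ is $2^N$-Lipschitz when it is finite, so the claim follows from theorem 5.1. □

**5.3. Large deviations.** We now drop (A) and make only the weak assumption of [4]: the Markov matrices $p_\beta$ satisfy $-\beta^{-1}\log p_\beta\to V$ as $\beta\to\infty$.

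**Corollary 5.2.** *Let $d=N!$, and compute $h_k$ and $I_k^\gamma$ from $V^{(d)}$. Let $\gamma\in(0,\infty)$ differ from all the $h_k$. Assume that $\beta^{-1}\log n(\beta)\to\gamma$ and $n(\beta)\equiv r\pmod d$, with $0\le r<d$. Then for all $x,y\in E$*
$$\lim_{\beta\to\infty}-\frac1\beta\log p_\beta^{n(\beta)}(x,y)=\min_{k:\,h_k>\gamma}\ \min_{w\in E}\ \big[I_k^\gamma(x,w)+V^{(r)}(w,y)\big].$$

*Proof:* Delete the transitions with $V=+\infty$ and renormalise the rows. This changes $p_\beta^{n(\beta)}$ by a superexponentially small amount, and the new chain is admissible with $K=e^{o(\beta)}$.

Apply theorem 5.1 to its $d$-th power, by means of proposition 1.1. All the constants are $e^{o(\beta)}$. The last factor of the $k$-th term tends to one if $h_k>\gamma$, in which case $k\le\ell$. It is superexponentially small if $h_k<\gamma$. It remains to add the last $r$ steps. □

Theorem 5.1 of [4] identifies this limit for all $x$ and $y$ only when $\gamma$ exceeds the third critical depth, where it equals $\tilde U(y)$.

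## 6. Eigenvalues near the unit circle

**6.1. Depths modulo $m$.** We keep the weak assumption, and assume that the graph $\{V<+\infty\}$ is irreducible and aperiodic. The graph $\{V=0\}$ may be periodic. Apply definition 1.2 to $V$ itself.

**Definition 6.1.** Let $\tilde U(z_k)+h_{k,m}$ be the least elevation of a path from $z_k$ which either ends in $E_{k-1}$, or ends at $z_k$ after a number of steps not divisible by $m$. In particular $h_{1,1}=+\infty$.

**Theorem 6.1.** *Let $\xi_1,\dots,\xi_N$ be the eigenvalues of $p_\beta$, and sort all lists in decreasing order.*

1. *If $\omega$ is a primitive $m$-th root of unity, the list $(-\beta^{-1}\log|\xi_i-\omega|)_i$ converges to the list $(h_{k,m})_k$.*
2. *The list $(-\beta^{-1}\log(1-|\xi_i|))_i$ converges. Its positive limits are the positive $h_{k,m}$ with $m\le N$, each counted once for every primitive $m$-th root of unity.*
3. *The third critical depth of [4] is $H_3=\max(h_2,h_{1,2},\dots,h_{1,N})$.*

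The last formula computes $H_3$ without the product chain. We need a lemma in the spirit of Dmitriev and Dynkin [7].

**Lemma 6.1.** *Every eigenvalue $\xi$ of an $N\times N$ Markov matrix is within $O_N(1-|\xi|)$ of a root of unity of order at most $N$.*

*Proof:* Let $\eta=1/(2N)$ and $J=\eta^2/(2-2|\xi|)$. We may assume that $J\ge N$. Write $\xi=|\xi|\theta$, and take an eigenvector $v$ with $\max|v|=v(x)=1$.

Since $\xi^j=\sum_yp^j(x,y)v(y)$, some $y$ satisfies $\operatorname{Re}(\bar\theta^jv(y))\ge|\xi|^j$. For $j\le J$ this implies $|v(y)-\theta^j|\le\eta$. Two of the indices $0,\dots,N$ share the same $y$. Hence $\theta^m=e^{i\phi}$ with $|\phi|\le\pi\eta$, for some $1\le m\le N$.

If $|\phi|\lfloor J/m\rfloor\ge2\pi$, the $N$ discs with centres $v(y)$ and radius $3\eta$ would cover the unit circle. They cover a length at most $3\pi\eta N<2\pi$. Therefore $\theta$ is within $4\pi/J$ of an $m$-th root of unity. □

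**6.2. Proof of theorem 6.1.** Let $w_k(x,y)=\sum_tW_k(x,y;0,t)$. For $k\ge2$, equation (3) gives
$$w_{k-1}(x,y)=w_k(x,y)+\frac{w_k(x,z_k)\,w_k(z_k,y)}{\sum_{y'\in E_{k-1}}w_k(z_k,y')}.$$
By induction, $-\beta^{-1}\log w_k\to V_k$ wherever $V_k$ is defined.

Start the chain from $z_k$, and let $\tau\ge1$ be its first return time to $E_k$. By lemma 1.1, the mean of $\tau$ is $\sum_yw_k(z_k,y)=e^{o(\beta)}$. Put
$$\epsilon_k=P(X_\tau\ne z_k\ \text{ or }\ \tau\not\equiv0\bmod m).$$
The chain $(X_n,n\bmod m)$ has an irreducible rate function and virtual energy $\tilde U$. Applying (11) to it, we get $-\beta^{-1}\log\epsilon_k\to h_{k,m}$, with $\epsilon_1=0$ when $m=1$. In particular $h_{k,m}\le h_{k,1}=h_k$.

For $|\zeta|<1$ let $\psi_k(\zeta)=\sum_tW_k(z_k,z_k;0,t)\zeta^t$. Cramer's rule, applied to the successive principal submatrices, gives
$$\prod_i(1-\zeta\xi_i)=\det(\mathrm{id}-\zeta p_\beta)=\prod_k(1-\psi_k(\zeta)).$$
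Take $\zeta=(1-s)\bar\omega$ with $0<s\le1$. The variable $1-\zeta^\tau\mathbf 1(X_\tau=z_k)$ has mean $1-\psi_k(\zeta)$. Its real part is always at least $s$. On the event defining $\epsilon_k$, its real part is at least $m^{-2}$ and its modulus is at most $2$. Outside this event its modulus is at most $s\tau$. Hence
$$\max(s,\epsilon_k/m^2)\le|1-\psi_k(\zeta)|\le2\epsilon_k+se^{o(\beta)}.$$
Since $|\xi_i|\le1$, the number $|1-\zeta\xi_i|$ lies between $\frac13(s+|\xi_i-\omega|)$ and $s+|\xi_i-\omega|$. Therefore, uniformly in $s>0$, the case $s>1$ being trivial,
$$\prod_i\max(s,|\xi_i-\omega|)=e^{o(\beta)}\prod_k\max(s,\epsilon_k).$$
For any $a_1\ge\dots\ge a_N\ge0$ we have $a_1\cdots a_j=\inf_{s>0}s^{j-N}\prod_i\max(s,a_i)$. So the partial products of the two sorted lists agree up to factors $e^{o(\beta)}$, and so do their terms. This proves assertion 1.

Assertion 2 follows from assertion 1, lemma 6.1 and the inequality $1-|\xi|\le|\xi-\omega|$.

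Let $h$ be the maximum in assertion 3, and let $\rho$ be the second largest modulus of an eigenvalue. By assertion 2, $1-\rho=e^{-\beta h+o(\beta)}$. Let $\tilde U(z)=0$ and $n=\lfloor e^{\gamma\beta}\rfloor$. According to [4, theorem 5.1], the relation
$$\min_xp_\beta^n(x,z)=e^{-o(\beta)}\tag{13}$$
holds if $\gamma>H_3$ and fails if $\gamma<H_3$.

When (13) holds, Doeblin's bound gives $\rho^n\le1-e^{-o(\beta)}$, so that $h\le\gamma$. Conversely, if $\gamma>h$, the Schur triangular form shows that $p_\beta^n$ differs from its limit by $O_N(n^N\rho^{n-N})$. This is superexponentially small, so (13) holds. Hence $H_3=h$. □

## REFERENCES

[1] Betz V. and Le Roux S. (2016) Multi-scale metastable dynamics and the asymptotic stationary distribution of perturbed Markov chains, *Stochastic Process. Appl.* **126**; arXiv:1412.6979.

[2] Catoni O. (1991) Sharp large deviations estimates for simulated annealing algorithms, *Ann. Inst. H. Poincaré Probab. Statist.* **27**, 291-383.

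[3] Catoni O. (1992) Rough large deviation estimates for simulated annealing: application to exponential schedules, *Ann. Probab.* **20**, 1109-1146.

[4] Catoni O. (1999) Simulated annealing algorithms and Markov chains with rare transitions, *Séminaire de Probabilités* **33**, 69-119.

[5] Chiang T.-S. and Chow Y. (1989) A limit theorem for a class of inhomogeneous Markov processes, *Ann. Probab.* **17**, 1483-1502.

[6] Cot C. and Catoni O. (1998) Piecewise constant triangular cooling schedules for generalized simulated annealing algorithms, *Ann. Appl. Probab.* **8**, 375-396.

[7] Dmitriev N. and Dynkin E. (1946) On characteristic roots of stochastic matrices, *Izv. Akad. Nauk SSSR Ser. Mat.* **10**, 167-184.

[8] Freidlin M. and Koralov L. (2017) Metastable distributions of Markov chains with rare transitions, *J. Stat. Phys.* **167**; arXiv:1607.07866.

[9] Freidlin M. I. and Wentzell A. D. (1984) *Random Perturbations of Dynamical Systems*, Springer.

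[10] Grassmann W. K., Taksar M. I. and Heyman D. P. (1985) Regenerative analysis and steady state distributions for Markov chains, *Oper. Res.* **33**, 1107-1116.

[11] Hajek B. (1988) Cooling schedules for optimal annealing, *Math. Oper. Res.* **13**, 311-329.

[12] Huse D. A. and Fisher D. S. (1986) Residual energies after slow cooling of disordered systems, *Phys. Rev. Lett.* **57**, 2203-2206.

[13] Hwang C. R. and Sheu S. J. (1992) Singular perturbed Markov chains and exact behaviors of simulated annealing processes, *J. Theoret. Probab.* **5**, 223-249.

[14] Miclo L. (1996) Sur les problèmes de sortie discrets inhomogènes, *Ann. Appl. Probab.* **6**, 1112-1156.

[15] O'Cinneide C. A. (1993) Entrywise perturbation theory and error analysis for Markov chains, *Numer. Math.* **65**, 109-120.

[16] Solan E. and Vieille N. (2003) Perturbed Markov chains, *J. Appl. Probab.* **40**, 107-122.

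[17] Trouvé A. (1996) Rough large deviation estimates for the optimal convergence speed exponent of generalized simulated annealing algorithms, *Ann. Inst. H. Poincaré Probab. Statist.* **32**.

[18] Tsitsiklis J. N. (1989) Markov chains with rare transitions and simulated annealing, *Math. Oper. Res.* **14**, 70-90.

[19] Wentzell A. D. (1972) On the asymptotics of eigenvalues of matrices with elements of order $\exp\{-V_{ij}/(2\varepsilon^2)\}$, *Soviet Math. Dokl.* **13**, 65-68.
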